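# A Nearest-Point Proof of the Duality Theorem for Strong Slater Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Rodríguez and Vicente-Pérez characterized the strong Slater points of an arbitrary linear inequality system in $\mathbb{R}^n$, and their existence, through cones in $\mathbb{R}^{n+2}$. Their proof depends on the bipolar theorem and on a lemma comparing the closures of two cones. We prove the full theorem by one cycle of four implications, whose only non-algebraic tool is the existence of a nearest point in a non-empty closed set. When strong Slater points exist, the argument gives a formula for one of them. We also prove the accompanying geometric description without any separation theorem.

**Keywords** Strong Slater condition · Linear inequality system · Existence theorems · Nearest point

**Mathematics Subject Classification (2010)** 52A20 · 90C34 · 15A39

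## 1 Introduction

Consider a linear system

$$\sigma:=\{\langle a_t,x\rangle\le b_t,\ t\in T\},\tag{1}$$

with $a_t\in\mathbb{R}^n$ and $b_t\in\mathbb{R}$. The index set $T$ is non-empty and may be infinite, and no boundedness or continuity is required of the data. A *strong Slater point* of $\sigma$ is a point that satisfies all the inequalities with a common positive slack. The existence of such a point is equivalent to several stability properties of consistent systems (see [4] and [3, Theorem 6.1]).

Zhu [9] and Fan [2] showed that the consistency of $\sigma$ is decided by whether a fixed vector lies in a closed cone built from the data. Rodríguez and Vicente-Pérez [8, Theorem 3.3] obtained the analogue for strong Slater points, in terms of either of two cones $\mathcal N(\sigma)\subset\mathcal K(\sigma)$. They first treat $\mathcal K(\sigma)$ with the bipolar theorem, and then pass to $\mathcal N(\sigma)$ by citing [3, Lemma 4.1]. The only other route known to us, implicit in [8, Section 4], applies the theorems of Zhu and Fan to an auxiliary system in $\mathbb{R}^{n+1}$. It leaves the work to those theorems, whose proof in [8, Theorem 3.1] uses the same two tools.

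The purpose of this note is to prove [8, Theorem 3.3] without either tool. We project the fixed vector once, onto the closure of the *smaller* cone. A single inequality for the residual then shows both that the slack is positive and that the extra generator of the larger cone imposes no further restriction. The comparison of the two closures thus needs no argument of its own.

The ingredients are not new. The cones and the homogenization come from [8]. Proving a theorem of the alternative with the residual of a nearest point is a classical method (see Dax [1] and Komornik [6]), and we arrange that computation as Kager [5] does for the finite Farkas lemma. Rescaling such a residual to solve a finite system is the least distance method of Lawson and Hanson [7, Chapter 23]. Our contribution to the duality theorem is the arrangement, which gives all of its assertions at once and from first principles.

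Section 2 fixes the notation. Section 3 proves the duality theorem and derives a distance formula from the proof. Section 4 shortens the proof of the geometric description in [8].

## 2 The Set of Strong Slater Points

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}$ for the associated distance. For a subset $X$ of a Euclidean space, $\operatorname{cl}X$ is its closure, $\operatorname{cone}X$ is the set of finite non-negative combinations of its elements, and

$$X^\circ:=\{z:\langle z,w\rangle\le0\ \text{ for all } w\in X\}.$$

The set of strong Slater points of $\sigma$ is

$$F_{SS}:=\{x\in\mathbb{R}^n:\exists\,\varepsilon>0,\ \langle a_t,x\rangle+\varepsilon\le b_t,\ t\in T\}.$$

Replacing $\varepsilon$ by $\min\{\varepsilon,1\}$ shows that $F_{SS}$ is the projection onto $\mathbb{R}^n$ of

$$F_{SS}^{\triangle}:=\{(x,\varepsilon)\in\mathbb{R}^n\times\,]0,1]:\langle a_t,x\rangle+\varepsilon\le b_t,\ t\in T\}.$$

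Let $e:=(0_n,0,-1)\in\mathbb{R}^{n+2}$. As in [8], we put

$$\begin{aligned}
\mathcal C(\sigma)&:=\{(a_t,b_t,-1),\ t\in T\}\cup\{(0_n,1,-1)\}, &\qquad \mathcal N(\sigma)&:=\operatorname{cone}\mathcal C(\sigma),\\
\mathcal D(\sigma)&:=\mathcal C(\sigma)\cup\{-e\}, &\qquad \mathcal K(\sigma)&:=\operatorname{cone}\mathcal D(\sigma).
\end{aligned}$$

Writing out the inner products gives

$$(y,-\alpha,-\beta)\in\mathcal D(\sigma)^\circ\iff 0\le\beta\le\alpha\ \text{ and }\ \langle a_t,y\rangle+\beta\le\alpha b_t\ \text{ for all } t\in T.\tag{2}$$

## 3 Dual Characterizations

The next result is [8, Theorem 3.3]. The system is not assumed to be consistent.

**Theorem 3.1** (Dual description of $F_{SS}$) *For every system $\sigma$ as in Eq. 1:*

(i) *$\overline x\in F_{SS}$ if and only if $(\overline x,-1,-\overline\varepsilon)\in\mathcal D(\sigma)^\circ$ for some $\overline\varepsilon\in\,]0,1]$.*

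(ii) *$F_{SS}$ is empty if and only if every vector of $\mathcal D(\sigma)^\circ$ has last coordinate zero.*

(iii) *The conditions $F_{SS}\ne\emptyset$, $e\notin\operatorname{cl}\mathcal K(\sigma)$ and $e\notin\operatorname{cl}\mathcal N(\sigma)$ are equivalent.*

*Proof* Statement (i) is Eq. 2 with $\alpha=1$ and $\beta=\overline\varepsilon$. Statements (ii) and (iii) together say that these four conditions are equivalent:

- (a) $F_{SS}\neq\emptyset$;
- (b) $e\notin\operatorname{cl}\mathcal K(\sigma)$;
- (c) $e\notin\operatorname{cl}\mathcal N(\sigma)$;
- (d) some $z\in\mathcal D(\sigma)^\circ$ has a non-zero last coordinate.

(a) ⇒ (b) Take $u=(\overline x,-1,-\overline\varepsilon)$ as in (i). The closed halfspace $\{w:\langle u,w\rangle\le0\}$ contains $\mathcal D(\sigma)$, and hence $\operatorname{cl}\mathcal K(\sigma)$. It omits $e$, because $\langle u,e\rangle=\overline\varepsilon>0$.

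(b) ⇒ (c) This holds because $\mathcal N(\sigma)\subset\mathcal K(\sigma)$.

(c) ⇒ (d) Let $p$ be a point of the closed convex cone $\operatorname{cl}\mathcal N(\sigma)$ nearest to $e$, which exists by the compactness of closed balls. Put $z:=e-p\ne0$. If $w\in\mathcal C(\sigma)\cup\{-p\}$ and $s\in\,]0,1]$, then $p+sw\in\operatorname{cl}\mathcal N(\sigma)$. Hence $\|z\|^2\le\|z-sw\|^2$, that is, $2\langle z,w\rangle\le s\|w\|^2$. Letting $s\downarrow0$ gives $\langle z,w\rangle\le0$. Therefore $z\in\mathcal C(\sigma)^\circ$ and

$$\langle z,e\rangle=\|z\|^2+\langle z,p\rangle\ge\|z\|^2>0.\tag{3}$$

By Eq. 3, the last coordinate of $z$ is non-zero and $\langle z,-e\rangle<0$, so that $z\in\mathcal D(\sigma)^\circ$.

(d) ⇒ (a) Write $z=(y,-\alpha,-\beta)$. By Eq. 2, we have $0<\beta\le\alpha$ and $\langle a_t,y/\alpha\rangle+\beta/\alpha\le b_t$ for all $t\in T$. Thus $y/\alpha\in F_{SS}$. □

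This completes the proof of the duality theorem, and nothing below is needed for it.

**Remark 3.2** Every proof of Theorem 3.1 must use or establish a separation result, since (iii) contains the strong separation of a point from a closed convex set. To see this, let $A\subset\mathbb{R}^n$ be non-empty, closed and convex, with $0_n\notin A$, and take $\sigma=\{\langle a,x\rangle\le0,\ a\in A\}$. The elements of $\mathcal N(\sigma)$ are the vectors $(\lambda a,\mu,-\lambda-\mu)$ with $a\in A$ and $\lambda,\mu\ge0$. A sequence of them converging to $e$ would have $\mu\to0$, $\lambda\to1$ and $a\to0_n$, which is impossible. So (iii) yields $x$ and $\varepsilon>0$ with $\langle a,x\rangle\le-\varepsilon$ for all $a\in A$. The only substantial step of our proof, (c) ⇒ (d), is essentially the usual proof of this special case.

The residual $z$ also gives a quantitative form of (iii).

**Proposition 3.3** (Distance formula) *Suppose that $F_{SS}\neq\emptyset$. Let $p$ be a point of $\operatorname{cl}\mathcal N(\sigma)$ nearest to $e$, and write $e-p=(y,-\alpha,-\beta)$. Then*

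$$\operatorname{dist}(e,\mathcal K(\sigma))=\operatorname{dist}(e,\mathcal N(\sigma))=\max_{(x,\varepsilon)\in F_{SS}^{\triangle}}\frac{\varepsilon}{\sqrt{\|x\|^2+1+\varepsilon^2}},$$

*and the maximum is attained at $(y/\alpha,\beta/\alpha)$.*

*Proof* Put $z:=e-p$. Given $(x,\varepsilon)\in F_{SS}^{\triangle}$, let $u:=(x,-1,-\varepsilon)\in\mathcal D(\sigma)^\circ$. Every $w\in\mathcal K(\sigma)$ satisfies $\langle u,e\rangle\le\langle u,e-w\rangle\le\|u\|\,\|e-w\|$. Together with Eq. 3, this gives

$$\frac{\varepsilon}{\|u\|}=\frac{\langle u,e\rangle}{\|u\|}\le\operatorname{dist}(e,\mathcal K(\sigma))\le\operatorname{dist}(e,\mathcal N(\sigma))=\|z\|\le\frac{\langle z,e\rangle}{\|z\|}.$$

The proof of Theorem 3.1 shows that $\alpha>0$ and $(y/\alpha,\beta/\alpha)\in F_{SS}^{\triangle}$. For this pair $u=z/\alpha$, so the two ends of the chain coincide. □

## 4 Geometry

The next result is [8, Theorem 4.1]. Its first part is proved there for $F_{SS}\neq\emptyset$, in two cases, each with a separation argument. One of the given constraints already serves as the separating inequality, and non-emptiness is not needed. For the second part we essentially follow [8].

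**Theorem 4.1** (Geometric description of $F_{SS}$) *Let $G\subset\mathbb{R}^n\times\,]0,1]$, and let $G^\nabla$ be its projection onto $\mathbb{R}^n$. Say that $G$ has property* (S) *if, whenever $\overline x\in\mathbb{R}^n\setminus G^\nabla$ and $\overline\varepsilon\in\,]0,1]$, some $(u,v)\in\mathbb{R}^n\times\mathbb{R}$ satisfies*

$$\langle u,x\rangle+\varepsilon\le v<\langle u,\overline x\rangle+\overline\varepsilon\quad\text{for all }(x,\varepsilon)\in G,\tag{4}$$

*the strict inequality being required also when $G$ is empty. Then:*

(i) *For every system $\sigma$ as in Eq. 1, the set $F_{SS}^{\triangle}$ has property* (S)*, and $(u,v)$ can be chosen among the pairs $(a_t,b_t)$.*

(ii) *If $G$ has property* (S)*, then $G^\nabla$ is the set of strong Slater points of some linear system.*

*Proof* (i) Since $\overline x\notin F_{SS}$, some $t\in T$ satisfies $\langle a_t,\overline x\rangle+\overline\varepsilon>b_t$. Take $(u,v):=(a_t,b_t)$.

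(ii) Form the system of all inequalities $\langle u,x\rangle\le v$ for which $\langle u,x\rangle+\varepsilon\le v$ holds on $G$. It is non-empty, as $(u,v)=(0_n,1)$ qualifies. Each point of $G^\nabla$ is a strong Slater point of this system by construction. By Eq. 4, no other point admits a common slack $\overline\varepsilon\in\,]0,1]$. □

**Remark 4.2** The map $\Phi(x,\varepsilon):=\varepsilon^{-1}(x,-1)$ is a bijection from $\mathbb{R}^n\times\,]0,1]$ onto $\mathbb{R}^n\times\,]-\infty,-1]$. It turns $\langle u,x\rangle+\varepsilon\le v$ into $\langle(u,v),\Phi(x,\varepsilon)\rangle\le-1$, and so turns Theorem 4.1 into [8, Theorem 4.4] (cf. [8, Remark 4.5]). The latter result therefore follows without concave gauges.
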